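\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cost}{\operatorname{cost}}

\title{Approximate Counterfactual Fairness Is Tail Parity,\\ Up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenblatt and Witter showed that counterfactual fairness and demographic parity are essentially equivalent when the causal model may be chosen freely. Their result concerns exact fairness only. We prove a sharp quantitative version. For a randomized binary classifier, let $\Gamma$ be the smallest worst-case individual violation of counterfactual fairness over all causal models that reproduce the data and have an exogenous protected attribute. Let $D$ be the largest difference in acceptance rate between the top $q$ fractions, or the bottom $q$ fractions, of two groups, over all $q$. We show that $D\le\Gamma\le 32D\log_2(16/D)$ for any number of groups and that the logarithm is necessary. The same holds for every $L^p$ average of the individual violations. For the mean violation and any finite set of outcomes, we identify a parity gap that equals the counterfactual gap for two groups and is within an optimal factor of two in general. By contrast, Wasserstein parity and order-preserving causal models lose a square root.
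\end{abstract}

\section{Introduction}

Demographic parity asks that predictions have the same distribution in every protected group. Counterfactual fairness \cite{kusner} asks that each person's prediction have the same distribution had that person belonged to another group. The first condition can be checked from data, while the second refers to a causal model. Rosenblatt and Witter \cite{rw} connected the two. When latent variables are independent of the protected attribute, counterfactual fairness implies parity. Conversely, a predictor with parity can be supplied with latent variables that make it counterfactually fair.

A trained predictor is rarely exactly fair, and fairness constraints are often met by randomizing. For such predictors an exact equivalence says little, and the usual parity gap is a poor guide. Suppose everyone in one group is accepted with probability $1/2$, while half of a second group is always accepted and the other half never. Parity holds exactly. Yet in every causal model, each member of the second group would see their chance of acceptance move by $1/2$ on changing groups. We ask which observable quantity does measure how close a predictor is to counterfactual fairness.

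\subsection{Preliminaries and Notation}

The protected attribute $A$ takes finitely many values, called groups, each with positive probability. The remaining attributes $X$ lie in a standard Borel space and have law $P_a$ in group $a$. A predictor is a measurable map $h$ from pairs $(x,a)$ to the simplex $\Delta$ of distributions on a finite set of outcomes. The prediction $\hat Y$ is drawn from the \emph{score} $h(X,A)$ using independent coins. We write $\mu_a$ for the law of the score in group $a$.

We equip $\Delta$ with the total variation norm $|s|=\frac12\sum_y|s_y|$. For binary outcomes we identify a score with its acceptance probability in $[0,1]$. Then $|\cdot|$ is the absolute value, and a law $\mu$ has a quantile function $Q_\mu$. Throughout, $p\in[1,\infty]$ has conjugate exponent $p'$, $\|Z\|_p$ is the $L^p$ norm of $|Z|$, and $W_p$ is the Wasserstein distance.

A \emph{causal model} consists of a latent variable $U$ independent of $A$ and an equation $X=F(A,U)$ such that $F(a,U)$ has law $P_a$ for every $a$. The independence is Criteria 3 of \cite{rw}, and the last condition says that the model reproduces the data. The counterfactual attributes and scores are $X_a=F(a,U)$ and $S_a=h(X_a,a)$.

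\subsection{Fairness Definitions}

Counterfactual fairness requires two distributions to agree for all $a,b$ and almost all $x$:
\[
\Pr(\hat Y_{A\gets b}\in\cdot\mid X=x,A=a)\qquad\text{and}\qquad
\Pr(\hat Y_{A\gets a}\in\cdot\mid X=x,A=a).
\]
Their total variation distance is $|\E[S_b-S_a\mid X_a=x]|$.

\begin{definition}[Counterfactual Gap]
The $p$-violation of a predictor in a causal model is
\[
\max_{a,b}\big\|\E[S_b-S_a\mid X_a]\big\|_p .
\]
The counterfactual gap $\Gamma_p$ is the infimum of the $p$-violation over all causal models.
\end{definition}

The case $p=\infty$ protects every individual and corresponds to the $\tau$-counterfactual fairness of Wu, Zhang and Wu \cite{wu}. The case $p=1$ protects the average member of each group.

\begin{definition}[Tail Parity Gap]
For laws $\mu,\nu$ on $[0,1]$, let
\[
d_p(\mu,\nu)=\sup\Big\{\Big|\int_0^1\varphi\,(Q_\nu-Q_\mu)\Big| \;:\; \varphi\text{ nondecreasing},\ \|\varphi\|_{p'}\le1\Big\}.
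\]
The tail parity gap of a binary predictor is $D_p=\max_{a,b}d_p(\mu_a,\mu_b)$.
\end{definition}

Both gaps lie in $[0,1]$ and are nondecreasing in $p$. Taking $\varphi=1$ shows that $D_p$ is at least the ordinary demographic parity gap. Decomposing $\varphi$ into its level sets gives
\begin{equation}\label{eq:tails}
d_\infty(\mu,\nu)=\sup_{0<q\le1}\ \frac1q\max\Big\{\Big|\int_0^q(Q_\nu-Q_\mu)\Big|,\ \Big|\int_{1-q}^1(Q_\nu-Q_\mu)\Big|\Big\}.
\end{equation}
So $D_\infty$ compares acceptance rates among the lowest-scored and highest-scored $q$ fractions of each group. For a deterministic classifier with two acceptance rates $0<r\le r'<1$, it equals $1-\min\{r/r',(1-r')/(1-r)\}$, a two-sided form of the disparate impact ratio \cite{feldman}.

\subsection*{Our Contributions}

We start from the following question.
\begin{center}
Does the equivalence with parity survive when fairness is only approximate?
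\end{center}
It does, provided parity is measured in the tails. For every binary predictor, every number of groups and every $p\in[1,\infty]$, we prove
\begin{equation}\label{eq:main}
D_p\;\le\;\Gamma_p\;\le\;32\,D_p\log_2\frac{16}{D_p},
\end{equation}
with the right side read as $0$ when $D_p=0$. The predictor is not modified, and the causal model reproduces the full law of $(A,X)$. This raises a second question.
\begin{center}
Is the logarithm an artifact of the proof?
\end{center}
It is not. We construct one family of predictors on which $\Gamma_p$ has order $D_p\log(1/D_p)$ for every $p$.

The two sides of \eqref{eq:main} have different meanings. The left side holds in the true causal model whenever $A$ is exogenous, so an auditor can use it to refute a claim of approximate fairness. The right side says that no audit based on the observational distribution alone can do more than a logarithmic factor better. It does not certify fairness in the true model.

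\paragraph{Outline}
\begin{itemize}
\item Section \ref{sec:main} proves the two sides of \eqref{eq:main}, in Theorems \ref{thm:upper} and \ref{thm:lower}. These are quantitative forms of Theorems 4 and 5 of \cite{rw}.
\item Section \ref{sec:exact} gives an exact formula for the mean violation with any finite set of outcomes (Theorem \ref{thm:exact}). It then shows that the logarithm is necessary (Theorem \ref{thm:sharp}).
\item Section \ref{sec:order} shows that insisting on order preservation costs a square root.
\end{itemize}

\subsection*{Related Work}

Links between the two definitions go back to the supplement of \cite{kusner}. Fawkes, Evans and Sejdinovic \cite{fes} proved, independently of \cite{rw}, that counterfactual fairness implies parity under ignorability. Silva \cite{silva} objected that the converse fails in a fixed model, and that the latent variables built in \cite{rw} need not explain $X$. We require the model to explain $X$ and keep the quantifier over models explicit. Fawkes and Evans \cite{fe} showed that independence gives no guarantee of counterfactual invariance across compatible models. Their binary example also shows that an invariant model exists exactly when independence holds. Further exact equivalences are known for particular graphs \cite{av} and conditionally on a latent variable \cite{lince}. Bounds on unidentified counterfactual quantities appear in \cite{wu}, and the view of counterfactual models as couplings is developed in \cite{delara}. We are not aware of an earlier near-linear, two-sided comparison for approximate fairness of randomized predictors. The natural candidate, Wasserstein parity of scores \cite{jiang}, determines $\Gamma_1$ only up to a square root.

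Mathematically, we need a coupling that is nearly a martingale in both directions at once. One direction alone is well understood, through Strassen's theorem \cite{strassen}, duality for barycentric transport costs \cite{grst}, and quantile formulas on the line \cite{acj}. Theorem \ref{thm:lower} is the easy half of that theory, and the new difficulty is to serve both directions with one coupling. A duality that also involves two gradient terms, for a different cost, appears in \cite{bb}. Our lower bound uses an alternating martingale transform, a standard source of counterexamples in $L^1$.

\section{Tail Parity Is Approximate Counterfactual Fairness}\label{sec:main}

We first observe that only the laws of the scores matter. For random scores $S,T$, define
\[
\cost_p(S,T)=\max\big\{\|\E[T-S\mid S]\|_p,\ \|\E[S-T\mid T]\|_p\big\}.
\]
Let $\gamma_p(\mu,\nu)$ be the infimum of this cost over all couplings of $\mu$ and $\nu$. It is symmetric, and $\gamma_p\le W_p$ by Jensen's inequality.

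\begin{lemma}\label{lem:reduce}
For any finite set of outcomes, $\gamma_p$ satisfies the triangle inequality. If $\gamma=\max_{a,b}\gamma_p(\mu_a,\mu_b)$, then $\gamma\le\Gamma_p\le2\gamma$, and $\Gamma_p=\gamma$ for two groups.
\end{lemma}

\begin{proof}
Glue couplings $(S,T)$ and $(T,R)$ so that $S$ and $R$ are independent given $T$. Then
\[
\E[R-S\mid S]=\E\big[\E[R-T\mid T]\,\big|\,S\big]+\E[T-S\mid S].
\]
The same holds with $S$ and $R$ exchanged. Conditional expectation contracts $L^p$, so
\begin{equation}\label{eq:glue}
\cost_p(S,R)\le\cost_p(S,T)+\cost_p(T,R).
\end{equation}
This proves the triangle inequality.

In any model, $S_a$ is a function of $X_a$, so $\|\E[S_b-S_a\mid S_a]\|_p\le\|\E[S_b-S_a\mid X_a]\|_p$. Hence $\gamma\le\Gamma_p$.

For the other direction, fix $\eta>0$ and a reference group $1$. Draw $S_1\sim\mu_1$. Given $S_1$, draw the other scores independently, using couplings with $\cost_p(S_1,S_a)\le\gamma+\eta$. By \eqref{eq:glue}, every pair has cost at most $2\gamma+2\eta$. Given all the scores, draw each $X_a$ independently from the conditional law under $P_a$ given $h(X,a)=S_a$. Let $U=(X_a)_a$, independent of $A$, and let $F(a,U)=X_a$. This is a causal model with $h(X_a,a)=S_a$ almost surely. Since $X_a$ is independent of the other scores given $S_a$, we have $\E[S_b-S_a\mid X_a]=\E[S_b-S_a\mid S_a]$. The violation is therefore at most $2\gamma+2\eta$, and at most $\gamma+\eta$ for two groups.
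\end{proof}

The next lemma is where the logarithm enters. It will be applied to a hyperplane that would separate us from a good coupling.

\begin{lemma}\label{lem:monotone}
Let $z_1<\dots<z_N$ and $u,v\in\mathbb{R}^N$. Suppose the numbers $c_{ij}=(u_i+v_j)(z_j-z_i)$ have a nonnegative sum around every directed cycle. Then $u+v=\varphi-\psi$ for nondecreasing sequences $\varphi,\psi$ with
\[
|\varphi_i|,\ |\psi_i|\ \le\ \tfrac12K_N\,(|u_i|+|v_i|)\quad\text{for all }i,\qquad\text{where } K_N=3+8\lceil\log_2N\rceil .
\]
\end{lemma}

\begin{proof}
Put $m=u+v$ and $w=v-u$, so that
\[
c_{ij}=\tfrac12(z_j-z_i)(m_i+m_j)+\tfrac12(z_j-z_i)(w_j-w_i).
\]
The first term is antisymmetric in $i,j$ and the second is symmetric. Cycles of length two therefore show that $w$ is nondecreasing.

Let $i<k<j$, and let $\ell$ be the value at $z_k$ of the line through $(z_i,m_i)$ and $(z_j,m_j)$. Around the two orientations of the triangle $i,k,j$, the first terms sum to $\pm\frac12(z_j-z_i)(m_k-\ell)$. The second terms sum to at most $(z_j-z_i)(w_j-w_i)$. Hence $|m_k-\ell|\le2(w_j-w_i)$. Since $\ell$ lies between $m_i$ and $m_j$,
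\[
|m_k-m_i|+|m_j-m_k|\le|m_j-m_i|+4(w_j-w_i).
\]
Choose $k$ to be a middle index and repeat on both halves. The increments of $w$ within one round add up to at most $w_j-w_i$, and $\lceil\log_2N\rceil$ rounds suffice. Thus
\begin{equation}\label{eq:var}
\sum_{k=i}^{j-1}|m_{k+1}-m_k|\le|m_j-m_i|+4\lceil\log_2N\rceil(w_j-w_i).
\end{equation}

Let $r_i=|u_i|+|v_i|$, which bounds both $|m_i|$ and $|w_i|$, and let $i_0$ minimize $r_i$. Define $V$ by $V_{i_0}=0$ and $V_{k+1}-V_k=|m_{k+1}-m_k|$. By \eqref{eq:var},
\[
|V_i|\le(1+4\lceil\log_2N\rceil)(r_i+r_{i_0})\le(K_N-1)\,r_i .
\]
The sequences $\varphi=(V+m)/2$ and $\psi=(V-m)/2$ have the required properties.
\end{proof}

We can now build a nearly fair causal model from tail parity. The idea is to slide one score distribution toward the other. At each instant we mix individuals among score levels so as to cancel most of the drift in both directions.

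\begin{theorem}\label{thm:upper}
Every binary predictor satisfies $\Gamma_p\le32D_p\log_2(16/D_p)$. If its score takes at most $R$ values in each group, then also $\Gamma_p\le(22+16\lceil\log_2R\rceil)D_p$.
\end{theorem}

\begin{proof}
Fix laws $\mu,\nu$ on $[0,1]$ and write $d=d_p(\mu,\nu)$. We first show that
\begin{equation}\label{eq:finite}
\gamma_p(\mu,\nu)\le K_N\,d\qquad\text{if the pair $(Q_\mu,Q_\nu)$ takes $N$ values.}
\end{equation}
Here and below we ignore null sets of ranks. List the values in increasing order as $(x_i,y_i)$, taken on intervals of lengths $\lambda_i>0$, and set $\delta_i=y_i-x_i$. We identify a vector in $\mathbb{R}^N$ with the step function on these intervals, so its norms are weighted by $\lambda$. Let $\rho_t$ put mass $\lambda_i$ at $x_i+t\delta_i$. Then $\rho_0=\mu$ and $\rho_1=\nu$. Fix $t\in(0,1)$, and note that the points $z_i=x_i+t\delta_i$ are strictly increasing.

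\emph{Step 1: cancelling the drift.} A \emph{circulation} is an array $\pi_{ij}\ge0$ with zero diagonal and $\sum_j\pi_{ij}=\sum_j\pi_{ji}$ for all $i$. To each circulation associate
\[
\alpha_i=\delta_i+\frac1{\lambda_i}\sum_j\pi_{ij}(z_j-z_i),\qquad
\beta_j=-\delta_j+\frac1{\lambda_j}\sum_i\pi_{ij}(z_i-z_j).
\]
We claim that some circulation has $\|\alpha\|_p\le K_Nd$ and $\|\beta\|_p\le K_Nd$.

Suppose not. The attainable pairs $(\alpha,\beta)$ form a translate of a polyhedral cone, which is closed and convex. It is then strictly separated from the compact convex set of pairs obeying the two bounds. Write the separating functional as $\sum_i\lambda_i(u_i\alpha_i-v_i\beta_i)$. For every circulation we get
\begin{equation}\label{eq:sep}
\sum_i\lambda_i\delta_i(u_i+v_i)+\sum_{i,j}\pi_{ij}(u_i+v_j)(z_j-z_i)\;>\;K_Nd\,(\|u\|_{p'}+\|v\|_{p'}).
\end{equation}
Taking $\pi$ to be a large multiple of a directed cycle shows that Lemma \ref{lem:monotone} applies. With its sequences $\varphi,\psi$, the definition of $d$ gives
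\[
\sum_i\lambda_i\delta_i(u_i+v_i)\le d\,(\|\varphi\|_{p'}+\|\psi\|_{p'})\le K_Nd\,(\|u\|_{p'}+\|v\|_{p'}).
\]
This contradicts \eqref{eq:sep} at $\pi=0$ and proves the claim.

\emph{Step 2: integrating.} Take the circulation from Step 1. For small $s>0$, define random indices $(I,J)$ by
\[
\Pr(I=i,J=j)=s\pi_{ij}\quad(i\ne j),\qquad \Pr(I=J=i)=\lambda_i-s\sum_j\pi_{ij}.
\]
Both indices have law $\lambda$, so $S=z_I$ and $T=z_J+s\delta_J$ couple $\rho_t$ with $\rho_{t+s}$. Moreover,
\[
\E[T-S\mid I=i]=s\alpha_i+O(s^2),\qquad \E[S-T\mid J=j]=s\beta_j .
\]
Thus $\gamma_p(\rho_t,\rho_{t+s})\le sK_Nd+O(s^2)$. By the triangle inequality and $\gamma_p\le W_\infty$, the function $t\mapsto\gamma_p(\mu,\rho_t)$ is Lipschitz on $[0,1]$. It vanishes at $0$, and we have just shown that its derivative is at most $K_Nd$ almost everywhere. This proves \eqref{eq:finite}.

If $\mu$ and $\nu$ have at most $R$ atoms each, then $N\le2R-1$. Together with Lemma \ref{lem:reduce}, this gives the second assertion of the theorem.

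\emph{Step 3: general laws.} If $d=0$, then \eqref{eq:tails} vanishes, because its test functions are multiples of admissible $\varphi$. So $\mu=\nu$ and $\gamma_p(\mu,\nu)=0$. Otherwise let $M=\lceil1/d\rceil$ and round both scores down to multiples of $1/M$. Each law moves by at most $d$ in $W_\infty$. The difference of the quantile functions changes by at most $d$ pointwise, so the rounded laws have tail gap at most $2d$. Their quantile pair takes $N\le2M+1\le5/d$ values. Hence
\[
\gamma_p(\mu,\nu)\le2d+2d\big(3+8\lceil\log_2(5/d)\rceil\big)\le16\,d\log_2(16/d).
\]
The right side is increasing in $d\in(0,1]$, so Lemma \ref{lem:reduce} finishes the proof.
\end{proof}

The converse holds with no loss.

\begin{theorem}\label{thm:lower}
In every causal model, the $p$-violation of a binary predictor is at least $D_p$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce}, it suffices to show that $d_p(\mu,\nu)\le\cost_p(S,T)$ for every coupling $(S,T)$ of $\mu$ and $\nu$. Write $S=Q_\mu(\xi)$, where $\xi$ is uniform on $(0,1)$ and independent of $T$ given $S$. Let $\varphi$ be nondecreasing with $\|\varphi\|_{p'}\le1$. The rearrangement inequality gives $\E[\varphi(\xi)T]\le\int\varphi\,Q_\nu$. Therefore, by H\"older's inequality,
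\[
\int\varphi\,(Q_\mu-Q_\nu)\le\E[\varphi(\xi)(S-T)]=\E\big[\varphi(\xi)\,\E[S-T\mid S]\big]\le\cost_p(S,T).
\]
Exchanging $S$ and $T$ bounds the opposite sign.
\end{proof}

Equality holds when the score is constant within each group.

\section{Measures of Fairness}\label{sec:exact}

Tail parity is explicit, but it uses only monotone comparisons. We now find the class of comparisons that captures the mean violation exactly. One of its members will show that the logarithm in Theorem \ref{thm:upper} is needed.

\subsection{An Exact Parity Gap}

In this subsection the set of outcomes is any finite set. Let $|\cdot|_*$ be the norm dual to total variation on the span of differences of points of $\Delta$.

\begin{definition}[Two-Sided Tests]
A function $f:\Delta\to\mathbb{R}$ belongs to $\F$ if there are maps $u,v$ from $\Delta$ to the dual space such that, for all $x,y\in\Delta$,
\begin{equation}\label{eq:test}
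|u(x)|_*+|v(y)|_*\le1\qquad\text{and}\qquad f(y)-f(x)\le\langle u(x)+v(y),\,y-x\rangle .
\end{equation}
The associated parity gap is $\Pi=\max_{a,b}\sup_{f\in\F}\int f\,d(\mu_b-\mu_a)$.
\end{definition}

Every $f\in\F$ is $1$-Lipschitz. The tests with $u=0$ are convex, and those with $v=0$ are concave.

\begin{theorem}\label{thm:exact}
For two groups, $\Gamma_1=\Pi$. In general $\Pi\le\Gamma_1\le2\Pi$, and the factor $2$ is optimal when the numbers of groups and outcomes are unrestricted.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce}, the equality and the two inequalities follow from
\begin{equation}\label{eq:dual}
\gamma_1(\mu,\nu)=\sup_{f\in\F}\int f\,d(\nu-\mu).
\end{equation}
Both sides are continuous in $\mu$ and $\nu$ under $W_1$, so we may assume finite supports. For any coupling and any $f\in\F$,
\[
\E[f(T)-f(S)]\le\E\big\langle u(S),\E[T-S\mid S]\big\rangle-\E\big\langle v(T),\E[S-T\mid T]\big\rangle\le\cost_1(S,T).
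\]
So the left side of \eqref{eq:dual} is at least the right side.

For the reverse inequality, let $Z\subset\Delta$ be a finite set containing both supports. A \emph{flow} is an array $\pi_{xy}\ge0$, indexed by distinct $x,y\in Z$, whose inflow minus outflow at each $z$ is $\nu(z)-\mu(z)$. Its price is
\[
\max\Big\{\sum_x\Big|\sum_y\pi_{xy}(y-x)\Big|,\ \sum_y\Big|\sum_x\pi_{xy}(x-y)\Big|\Big\}.
\]

We claim that every flow has price at least $\gamma_1(\mu,\nu)$. Let $\sigma$ be uniform on $Z$, fix $\eta\in(0,1)$, and set
\[
\rho_t=(1-\eta)\big((1-t)\mu+t\nu\big)+\eta\sigma .
\]
Every point has mass at least $\eta/|Z|$ under every $\rho_t$. So for large $n$ we can couple $\rho_{k/n}$ with $\rho_{(k+1)/n}$, for each $0\le k<n$, by placing $(1-\eta)\pi/n$ off the diagonal and the remaining mass on it. This coupling costs $(1-\eta)/n$ times the price of $\pi$. Summing over $k$ and letting $\eta\to0$ proves the claim.

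The price of $\pi$ is the maximum of $\sum\pi_{xy}\langle u(x)+v(y),y-x\rangle$ over $u,v$ obeying the first condition in \eqref{eq:test} on $Z$. The norm is polyhedral, so minimizing the price is a feasible and bounded linear program. Its dual maximizes $\int f\,d(\nu-\mu)$ over triples $(f,u,v)$ obeying \eqref{eq:test} on $Z$. Hence some such triple has $\int f\,d(\nu-\mu)\ge\gamma_1(\mu,\nu)$. Subtract a constant so that $|f|\le1$, and extend the triple by zero to $\Delta$.

The triples on $\Delta$ with $|f|\le1$ and the first condition in \eqref{eq:test} form a compact set in the product topology. Those that also obey the second condition on $Z$, and have $\int f\,d(\nu-\mu)\ge\gamma_1(\mu,\nu)$, form a nonempty closed subset. These subsets shrink as $Z$ grows, so they have a common point. That point proves \eqref{eq:dual}.

For the factor $2$ we use the standard example from metric labeling \cite{kt}. Take $k\ge2$ groups, $k$ outcomes, and a deterministic predictor whose output in group $a$ is uniform on the outcomes other than $a$. Then $\Pi\le\max_{a,b}W_1(\mu_a,\mu_b)=1/(k-1)$. In any model the $k$ counterfactual predictions are never all equal, so at least $k-1$ of the $\binom k2$ pairs disagree. Some pair therefore disagrees with probability at least $2/k$. For a deterministic predictor this probability is the mean violation of that pair, so $\Gamma_1\ge2/k$.
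\end{proof}

Every smooth $f$ has a positive multiple in $\F$: take $u(x)=\frac12\nabla f(x)-Cx$ and $v(y)=\frac12\nabla f(y)+Cy$ with $C$ large, and rescale. So $\Gamma_1=0$ exactly when all the $\mu_a$ agree. In that case the construction of Lemma \ref{lem:reduce}, with all scores equal, is exactly fair. For deterministic predictors, agreement of the $\mu_a$ is demographic parity. This recovers the equivalence of \cite{rw} for finite outcome sets. Their treatment of randomized predictors corresponds to counting the coins as part of $X$.

\subsection{The Logarithm Is Necessary}

\begin{theorem}\label{thm:sharp}
Let $0<\epsilon\le1/12$ and $n=\lfloor\log_6(1/(2\epsilon))\rfloor$. There are two groups and a binary predictor such that, for every $p\in[1,\infty]$,
\[
\epsilon/2\le D_p\le\epsilon\qquad\text{and}\qquad\Gamma_p\ge n\epsilon/456 .
\]
The predictor does not use $A$, satisfies demographic parity exactly, and has at most $2^{n+1}$ score values in each group.
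\end{theorem}

Thus both bounds in Theorem \ref{thm:upper} are optimal up to constant factors.

\begin{proof}
We build a test in $\F$ whose derivative has unbounded variation, and then align the score distributions with its curvature.

\emph{Step 1: the function.} After $j\ge0$ steps of the middle-thirds Cantor construction, there remain $2^j$ closed \emph{level-$j$ intervals} of length $3^{-j}$. Call the $2^{j-1}$ open intervals removed at step $j\ge1$ the \emph{level-$j$ gaps}. Let $c_j$ be the continuous function with $c_j(0)=0$ that has slope $(3/2)^j$ on the level-$j$ intervals and slope $0$ elsewhere. The limit $c$ is the Cantor function, which rises by $2^{-j}$ across each level-$j$ interval.

For $j\ge1$, the difference $e_j=c_{j-1}-c_j$ satisfies $|e_j|\le2^{-j}/3$. Its slope is $(3/2)^{j-1}$ on the level-$j$ gaps, $-\frac12(3/2)^{j-1}$ on the level-$j$ intervals, and $0$ elsewhere. Define
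\[
m=\sum_{j\ge1}(-1)^je_j,\qquad f(x)=\int_0^xm .
\]
Then $m$ is continuous and $|m|\le1/3$. On a level-$i$ gap, $m$ is affine and
\begin{equation}\label{eq:slope}
(-1)^im'=(3/2)^{i-1}+\tfrac12\sum_{j=1}^{i-1}(-1)^{i-1-j}(3/2)^{j-1}\ge(3/2)^{i-1}.
\end{equation}
The inequality holds because the terms of the alternating sum increase in size and the last is positive.

\emph{Step 2: $f/19$ belongs to $\F$.} We claim that on every interval $[x,y]\subseteq[0,1]$, the function $m$ is within $9(c(y)-c(x))$ of an affine function. If $(x,y)$ misses the Cantor set, then $m$ is affine on $[x,y]$. Otherwise let $k\ge0$ be the least level such that $[x,y]$ contains a level-$k$ interval. Then $c(y)-c(x)\ge2^{-k}$.

The terms of $m$ with $j\ge k$ contribute at most $2^{-k}$ in absolute value. This settles the case $k\le1$. For $k\ge2$, let $\tilde m$ be the sum of the terms with $j<k$. It is affine on each level-$(k-1)$ interval and on each gap of level less than $k$. Its Lipschitz constant is at most $2(3/2)^{k-1}$.

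By minimality of $k$, the interval $[x,y]$ meets at most one gap of level less than $k$. If it meets none, $\tilde m$ is affine on $[x,y]$. If it meets one, every point of $[x,y]$ is within $3^{-(k-1)}$ of that gap. So $\tilde m$ differs from the affine extension of its restriction to the gap by at most $4(3/2)^{k-1}3^{-(k-1)}=8\cdot2^{-k}$. This proves the claim.

The trapezoid rule is exact for affine functions. Hence for all $x,y$, in either order,
\[
f(y)-f(x)\le(y-x)\Big(\frac{m(x)+m(y)}2+18\big(c(y)-c(x)\big)\Big).
\]
This is the second condition in \eqref{eq:test} with $u=m/2-18(c-\frac12)$ and $v=m/2+18(c-\frac12)$. Since $\sup|u|+\sup|v|\le19$, we have $f/19\in\F$.

\emph{Step 3: the groups.} Assign mass $\epsilon/|J|$ to each gap $J$ of level $i\le n$. If $i$ is even, $\mu$ puts this mass at the midpoint of $J$, and $\nu$ splits it equally between the endpoints. If $i$ is odd, exchange the roles. The total assigned mass is $\frac\epsilon2\sum_{i=1}^n6^i\le0.3$. Both laws split the remaining mass equally between $0$ and $1$.

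Let $X$ have laws $\mu$ and $\nu$ in the two groups, and accept with probability $X$. The means agree, so demographic parity holds. Each law has at most $2^{n+1}$ atoms.

Let $G(t)=\int_0^t(Q_\nu-Q_\mu)$. The gaps have disjoint closures, so each gap $J$ occupies the same block of ranks under both laws. The function $G$ vanishes at both ends of this block, and $|G|$ peaks at $\frac{\epsilon}{2|J|}\cdot\frac{|J|}2=\epsilon/4$. Also $G=0$ outside $[0.35,0.65]$. By \eqref{eq:tails}, $D_\infty\le\epsilon$. Taking $\varphi(t)=\operatorname{sign}(t-t_0)$ at a peak $t_0$ gives $D_1\ge\epsilon/2$.

Finally, $f$ is quadratic on each gap $J$. The average of its endpoint values exceeds its midpoint value by $m'|J|^2/8$. By \eqref{eq:slope},
\[
\int f\,d(\nu-\mu)\ge\sum_{i=1}^n2^{i-1}\cdot\frac{\epsilon\,3^{-i}}8\cdot(3/2)^{i-1}=\frac{n\epsilon}{24}.
\]
Theorem \ref{thm:exact} gives $\Gamma_1\ge n\epsilon/(19\cdot24)$, and monotonicity in $p$ completes the proof.
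\end{proof}

\section{Individual Predictions and Group Ordering}\label{sec:order}

Rosenblatt and Witter also argue for preserving the order of individuals within groups. For binary outcomes there is a corresponding causal model, in which every person keeps their rank: set $S_a=Q_{\mu_a}(\xi)$ for a single uniform $\xi$, and draw $X_a$ as in Lemma \ref{lem:reduce}. When the score laws have no atoms, $S_a$ determines $\xi$, so this model has $p$-violation $\max_{a,b}W_p(\mu_a,\mu_b)$. It is exactly fair whenever any model is. In the approximate setting it can be far from the best model.

\begin{proposition}\label{prop:order}
Every binary predictor satisfies $W_2(\mu_a,\mu_b)\le\sqrt{\Gamma_1}$ for all $a,b$. For every large $n$ there are two groups with atomless score laws $\mu,\nu$ such that $\Gamma_\infty\le5/n^2$ and $W_1(\mu,\nu)\ge1/(5n)$.
\end{proposition}

\begin{proof}
The first claim is a quantitative form of the classical fact that a two-way martingale is constant. For any coupling,
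\[
\E(S-T)^2=\E\big[(S-\tfrac12)\,\E[S-T\mid S]\big]+\E\big[(T-\tfrac12)\,\E[T-S\mid T]\big]\le\cost_1(S,T),
\]
and Lemma \ref{lem:reduce} applies.

For the second claim, let $\theta$ be uniform on the even multiples of $\pi/n$ modulo $2\pi$, and let $\theta'=\theta\pm\pi/n$ with a fair sign. Put $S=(1+\cos\theta)/2$ and $T=(1+\cos\theta')/2$. Then
\[
|\E[T-S\mid\theta]|=\tfrac12\big(1-\cos(\pi/n)\big)|\cos\theta|\le\pi^2/(4n^2),
\]
and the same bound holds in the reverse direction.

For large $n$, the event $|\sin\theta|\ge1/2$ has probability at least $1/2$. On this event $|\sin|\ge1/3$ within distance $\pi/n$ of $\theta$, so $S$ is at distance at least $1/(2n)$ from the support of $T$. The two laws are therefore at $W_1$ distance at least $1/(4n)$.

To remove the atoms, replace $S$ by $(1-n^{-2})S+n^{-2}\xi$ with an independent uniform $\xi$, and do the same for $T$. Each law moves by at most $n^{-2}$ in $W_\infty$. The stated bounds follow from the triangle inequalities for $\gamma_\infty$ and $W_1$.
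\end{proof}

This also determines the worst-case cost of modifying a nearly fair predictor into an exactly fair one. For atomless scores, match each group's quantiles to those of a reference group, in the manner of Listing 2 of \cite{rw}. This makes the counterfactual gap zero and changes scores by at most $\sqrt{\Gamma_1}$ in $L^2$. In the example above, every modification with zero gap must change the scores of some group by at least $1/(10n)$ on average, which is at least a constant times $\sqrt{\Gamma_\infty}$.

\section{Conclusion}

When the protected attribute is exogenous and the causal model is otherwise free, the equivalence between counterfactual fairness and parity has a robust form. For binary decisions, tail parity determines the smallest possible violation up to a logarithmic factor, and that factor cannot be removed. For the mean violation, a larger class of tests determines it exactly for two groups and within a factor of two in general. We leave open whether, with three or more outcomes, convex Lipschitz tests determine $\Gamma_1$ up to logarithmic factors.

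\end{document}
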